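\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\be}{\mathbf e}

\title{The Latent Quasi-Instrumental Variable Model:\\
Sibling Comparisons under Shared and Non-Shared Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing siblings removes the confounders they share, but it can magnify the bias from those they do not share. We show that the shared confounder can be used to remove this remaining bias, although it is never observed and affects the outcome directly. Suppose that it shifts outcomes additively and that treatment selection is multiplicative in the shared and non-shared factors. Then the treatments and outcomes of twin pairs identify the average effect on the treated and the whole counterfactual distribution. No instrument or proxy is measured, and effects may vary arbitrarily with the non-shared confounder. The required relevance condition is testable, and it is necessary under regularity conditions. We then extend identification to treatment models of finite rank, by proving a matrix version of Kotlarski's lemma. Pairs suffice for any selection rule that acts through a two-state mechanism. Under rank conditions, four siblings identify the population average effect with no model for selection when the non-shared confounder has finitely many classes. We also construct closed-form, asymptotically normal estimators.
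\end{abstract}

\section{Introduction}

Comparisons between twins, siblings or neighbors are widely used when unmeasured confounding is suspected. They control for everything that members of a cluster have in common. Their main weakness has been understood since \citet{griliches}. Siblings who receive different treatments usually differ in other ways, and restricting attention to them can increase the bias from these non-shared confounders \citep{bound,frisell}; see \citet{sjolander} for a review. The usual remedies require further measurements, such as an instrument that varies within the family or proxies for the confounder \citep{miao}.

A separate literature studies instruments that violate the exclusion restriction. \citet{lewbel} and \citet{genius} obtain identification from heteroscedasticity, with restrictions on effect heterogeneity. \citet{mqiv} recently removed those restrictions in their multiplicative quasi-instrumental variable (MQIV) model. A quasi-instrument (QIV) is independent of the hidden confounder, but may have a stable direct effect on the outcome. Under the multiplicative treatment model of \citet{hernan} and \citet{miv}, it stays independent of the confounder among the treated. Its direct effect can therefore be measured in that group and subtracted. All of these methods require the instrument to be observed.

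Our starting point is that the shared confounder of a sibling study is itself a QIV. It moves treatment, it is independent of the non-shared factors, and it has an additive direct effect, namely the family fixed effect. It is unobserved, however. The family label cannot replace it, because each label occurs only two or three times. Nor can it instrument the within-pair differences in the usual way, because for exchangeable siblings it does not shift the mean difference in treatment.

In this paper, we show that such a \emph{latent} QIV identifies causal effects. Under multiplicative selection, the average treatment effect on the treated (ATT) is
\begin{equation}\label{eq:wald}
\psi=\frac{\Cov(Y_1,Y_2-Y_1\mid A_1=1)-\Cov(Y_1,Y_2-Y_1\mid A_1=A_2=1)}{\Cov(Y_1,A_2\mid A_1=1)}
\end{equation}
whenever the denominator is nonzero, where $(A_j,Y_j)$ are the treatment and outcome of twin $j$ (Theorem~\ref{th:mult}). Our main result, Theorem~\ref{th:main}, replaces the multiplicative model by a general model of finite rank. Its special cases identify the complier effect from pairs, and the population effect from four siblings with an unrestricted selection function. We also allow effects to vary between families (Theorem~\ref{th:free}), prove that shared confounding is needed for identification from pairs (Theorem~\ref{th:nec}), and weaken the outcome assumption for larger sibships (Theorem~\ref{th:three}). To our knowledge, these are the first results that point identify heterogeneous effects in this design with both kinds of confounding and no instrument or proxy.

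\section{Framework and Identification}

\subsection{Causal Structure and Notation}

We observe $N$ independent and identically distributed clusters of fixed size $n$. Member $j$ has a binary treatment $A_j$, potential outcomes $Y_j^0,Y_j^1$, and outcome $Y_j=Y_j^{A_j}$. Let $Z$ collect the unobserved factors shared by the cluster, and let $U_j$ collect the factors specific to member $j$, including outcome noise. Both may have any dimension. A covariate $W_j=W(U_j)$ may be measured, but none is needed unless we say so. Measured cluster-level covariates are conditioned on and suppressed.

\begin{assumption}[Independence]\label{as:ind}
$Z,U_1,\dots,U_n$ are mutually independent, and the $U_j$ have a common law.
\end{assumption}
\begin{assumption}[Latent Exchangeability]\label{as:exch}
Given $Z$, all $U_j$ and all potential outcomes, the treatments are independent, and $A_j=1$ with probability $p(Z,U_j)$.
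\end{assumption}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={draw,circle,inner sep=1pt,minimum size=8mm}]
\node[dashed] (Z) at (0,0) {$Z$};
\node (A1) at (-2,0.9) {$A_1$}; \node (Y1) at (-2,-0.9) {$Y_1$};
\node (A2) at (2,0.9) {$A_2$}; \node (Y2) at (2,-0.9) {$Y_2$};
\node[dashed] (U1) at (-4,0) {$U_1$}; \node[dashed] (U2) at (4,0) {$U_2$};
\foreach \a/\b in {Z/A1,Z/Y1,Z/A2,Z/Y2,U1/A1,U1/Y1,U2/A2,U2/Y2,A1/Y1,A2/Y2}
 {\draw[->] (\a)--(\b);}
\end{tikzpicture}
\caption{A twin pair with shared and non-shared confounding. Dashed nodes are unobserved.}
\label{fig:dag}
\end{figure}

Figure~\ref{fig:dag} shows the case $n=2$. Write $\rho=\rho(Z)=\Pr(A_j=1\mid Z)$. We assume that treatments are correlated within clusters, so that $\Var(\rho)=\Cov(A_1,A_2)>0$. Dropping the member index, define
\begin{align*}
\psi&=E(Y^1-Y^0\mid A=1), & \omega(u)&=\Cov\{p(Z,u),\rho\}/\Var(\rho),\\
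\tau&=E\{\omega(U)(Y^1-Y^0)\}, & F_a(y)&=E\{\omega(U)\,\mathbb I(Y^a\le y)\}.
\end{align*}
The weight $\omega$ has mean one. It is nonnegative if every $p(\cdot,u)$ increases with $\rho$. The parameter $\tau$ is what two-stage least squares would estimate if $Z$ were observed and had no direct effect \citep{imbens}. A dot denotes a derivative, and $\be_1,\be_2$ are the first two coordinate vectors.

A \emph{structure} specifies the laws of the latent variables and the treatment and outcome mechanisms. A parameter is identified in a model if all structures of that model with the given observed law agree on it. Relevance conditions are imposed on the true structure only.

\subsection{The Latent QIV \& Data-Generating Mechanisms}

We call $Z$ a latent QIV if the following also holds.

\begin{assumption}[Stable Direct Effect]\label{as:sde}
$Y_j^a=\beta(Z)+\eps^a(U_j)$ for $a=0,1$. The variables $\beta=\beta(Z)$, $\eps^0$ and $\eps^1$ have finite moment generating functions near zero.
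\end{assumption}

The functions $\beta,\eps^0,\eps^1$ are otherwise arbitrary. In particular, people may select into treatment on their own gain $\eps^1-\eps^0$. Our first treatment model is that of \citet{mqiv}.

\begin{assumption}[Multiplicative Treatment Model]\label{as:mult}
$p(z,u)=g(z)h(u)$ for functions $g,h$ with values in $[0,1]$.
\end{assumption}

In this model $\omega=h/E\{h(U)\}$ and $\tau=\psi$. The usual discordant-pair contrast is
\begin{equation}\label{eq:bias}
E(Y_1-Y_2\mid A_1=1,A_2=0)=\psi+\frac{\Cov(\omega,\eps^0)}{\Pr(A_2=0\mid A_1=1)}.
\end{equation}
The model thus contains the familiar bias, and its amplification when twins are usually concordant.

For the general model, let $n=2m$ and divide the cluster into two halves. A \emph{feature} is a bounded measurable function $T$ of $(A_j,W_j,Y_j-Y_1)_{j\le m}$. We write $T'$ for the same function of the second half, with differences taken from $Y_{m+1}$. Features do not involve $\beta$. For pairs, they are the functions of $(A_1,W_1)$. Let
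\[
\cV=\{E(T\mid Z): T\text{ is a feature}\},
\]
where functions that agree almost surely are regarded as equal. This linear space contains $1$ and $\rho$.

\begin{assumption}[Finite-Rank Treatment Model]\label{as:rank}
The space $\cV$ is finite-dimensional and contains every product of at most $m$ of the functions $z\mapsto p(z,u)$.
\end{assumption}

In words, the shared factor acts on treatment through finitely many channels, and the features respond to each of them. Neither the channels nor their number need be known. Two mechanisms illustrate the assumption.

\medskip\noindent\textit{Two-State Mechanism.}
Suppose that member $j$ meets an unrecorded opportunity with probability $g(Z)$, and that treatment depends in any way on this opportunity and on $U_j$. Then
\begin{equation}\label{eq:two}
p(z,u)=\{1-g(z)\}h_0(u)+g(z)h_1(u),\qquad \omega=(h_1-h_0)/E(h_1-h_0).
\end{equation}
The case $h_0=0$ is the AND gate of \citet{mqiv}. If there are no defiers, $\tau$ is the complier average effect. If $h_1-h_0$ is constant, as in the additive model of \citet{wang}, $\tau$ is the population average treatment effect (ATE).

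\medskip\noindent\textit{Latent Class Mechanism.}
Suppose that $p(z,u)=p_{C(u)}(z)$, where the class $C$ takes an unknown number $J$ of values, each with positive probability. For each $a$, the class-specific laws of $\eps^a$ are assumed linearly independent. The functions $p_1,\dots,p_J$ are unrestricted, so logistic and probit selection are included.

\medskip
Finally, we need a relevance condition for an instrument that cannot be seen.

\begin{assumption}[Relevance]\label{as:rel}
There is no decomposition $\cV=\cV_1\oplus\cV_2$ into nonzero subspaces such that $E(f_1f_2\mid\beta)=0$ almost surely for all $f_1\in\cV_1$ and $f_2\in\cV_2$.
\end{assumption}

The condition fails when $\beta$ is constant, so it requires shared confounding to be present. It holds in the usual one-factor setting.

\begin{lemma}\label{lem:rel}
\textup{(1)} Assumption~\ref{as:rel} holds if the support of $Z$ is a real interval, $\beta$ is strictly monotone, and the functions in $\cV$ are continuous.
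\textup{(2)} If $\cV=\operatorname{span}\{1,\rho\}$, Assumption~\ref{as:rel} is equivalent to
\begin{equation}\label{eq:three}
1,\quad E(\rho\mid\beta),\quad E(\rho^2\mid\beta)\quad\text{are linearly independent.}
\end{equation}
\end{lemma}

\subsection{Comparison with Related Models}

\noindent\textbf{The MQIV model.}
\citet{mqiv} assume an observed binary QIV and multiplicative selection. Formula~\eqref{eq:wald} uses their idea of measuring a direct effect among the treated. They also suggest location as a possible QIV, and our results apply to that suggestion with as few as two people per location. Their stability condition concerns only means, so Assumption~\ref{as:sde} is stronger. Theorem~\ref{th:three} needs only the mean version.

\medskip\noindent\textbf{Deconvolution in panels.}
\citet{kotlarski} recovers the laws of independent variables $\beta,\eps_1,\eps_2$, up to location, from that of $(\beta+\eps_1,\beta+\eps_2)$. \citet{evdokimov} applies this to units whose regressors do not change, and we use concordant pairs similarly in Theorem~\ref{th:mult}. He and \citet{arellano} take the regressors to be exogenous with respect to the individual errors, which excludes non-shared confounding. In our model the realized errors $Y_j-\beta$ depend on treatment, on $\beta$ and on each other. Related deconvolution and mixture results are given by \citet{botosaru} and \citet{kitamura}. \citet{ishimaru} dispenses with parallel trends by completeness arguments in the tradition of \citet{hu}. Our results do not require recovering the conditional law of the data given $Z$.

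\medskip\noindent\textbf{Linear models without observed instruments.}
Familial factors play the role of instruments in the twin models of \citet{heath} and the regression method of \citet{li}. \citet{ebbes} use a latent discrete instrument that satisfies exclusion. \citet{lsz} identify a triangular system from non-normality. These methods rest on linear equations with constant effects.

\subsection{The Identification Results under the Latent QIV Model}

\begin{theorem}\label{th:mult}
Let $n=2$. In the model given by Assumptions~\ref{as:ind}--\ref{as:mult}, $\psi$ and the law of $Y^0$ given $A=1$ are identified whenever
\begin{equation}\label{eq:dep}
Y_1\text{ and }A_2\text{ are dependent given }A_1=1.
\end{equation}
If $\Cov(Y_1,A_2\mid A_1=1)\ne0$, then $\psi$ is given by \eqref{eq:wald}.
\end{theorem}

Among pairs with $A_1=1$, the outcome $Y_1$ equals $\beta$ plus independent noise, so it can predict $A_2$. It is an invalid instrument for the outcome $Y_2-Y_1$, which contains the same noise. Concordant treated pairs measure exactly this violation, and the second term of \eqref{eq:wald} removes it.

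The proof of \eqref{eq:wald} allows the two members to have different laws and mechanisms, and then gives the ATT of member 2. It therefore covers two-period panels with independent shocks. If nobody is treated in the first period, the conditioning on $A_1=1$ is dropped. Selection may then depend on the fixed effect and on the second-period shock, which in general violates parallel trends \citep{ghanem}.

Outside the multiplicative model, conditioning on treatment makes $Z$ and $U_j$ dependent, and this argument fails. For the general case, choose a vector of features $T=(1,A_1,T_3,\dots,T_r)^\top$ of maximal length such that $E(TT'^\top)$ is nonsingular. This choice depends only on the observed law. Define the observable quantities
\[
P(s,t)=E\big(TT'^\top e^{sY_1+tY_{m+1}}\big),\qquad
D=(\partial_s-\partial_t)P,\qquad
d=\frac{\Cov(T,A_{m+1})}{\Cov(A_1,A_{m+1})}.
\]
Consider the following linear equation for an $r\times r$ matrix function $L$, analytic near zero:
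\begin{equation}\label{eq:lin}
D(s,t)=L(s)P(s,t)-P(s,t)L(t)^\top\qquad\text{for all $s,t$ near zero.}
\end{equation}

\begin{theorem}\label{th:main}
Let $n=2m$, and consider the model given by Assumptions~\ref{as:ind}--\ref{as:sde} and \ref{as:rank}.

\textup{(1)} Equation~\eqref{eq:lin} has a solution. The solution is unique up to adding a constant multiple of $I$ if and only if Assumption~\ref{as:rel} holds. Relevance is therefore a property of the observed law.

\textup{(2)} Under Assumption~\ref{as:rel}, $\tau$, $F_0$ and $F_1$ are identified. Specifically, take any solution $L$, let $\dot\Gamma=L\Gamma$ with $\Gamma(0)=I$, and put $b(s)=\be_1^\top\Gamma(s)^{-1}P(s,0)\be_1$. Then, for $s$ near zero,
\begin{equation}\label{eq:id}
\begin{gathered}
\tau=\be_1^\top L(0)\,d,\\
\int e^{sy}dF_1(y)=b(s)\,\be_2^\top\Gamma(s)d,\qquad
\int e^{sy}dF_0(y)=b(s)(\be_2-\be_1)^\top\Gamma(s)d.
\end{gathered}
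\end{equation}
\end{theorem}

The proof factors $P(s,t)$ as $G(s)M(s+t)G(t)^\top$, where $G$ describes the individual factors and $M$ the shared ones. For scalars this is Kotlarski's factorization. For matrices it need not be unique, since different channels might be shifted by different amounts. We show that Assumption~\ref{as:rel} is exactly the condition under which only a common shift remains.

\begin{corollary}\label{cor:two}
Let $n=2$. In the model given by Assumptions~\ref{as:ind}--\ref{as:sde} and \eqref{eq:two}, $\tau$, $F_0$ and $F_1$ are identified whenever \eqref{eq:three} holds. One may take $T=(1,A_1)^\top$.
\end{corollary}

\begin{corollary}\label{cor:class}
Let $\varphi_{ac}(t)=E(e^{t\eps^a}\mid C=c)$. Consider the model given by Assumptions~\ref{as:ind}--\ref{as:sde}, the latent class mechanism, and one of the following:
\begin{enumerate}
\item[\textup{(a)}] $n=4$, and for each $a$ the functions $\varphi_{ac}(t)\varphi_{ac'}(-t)+\varphi_{ac'}(t)\varphi_{ac}(-t)$, $c\le c'$, are linearly independent;
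\item[\textup{(b)}] $n=2$, and the class-specific laws of $W$ are linearly independent.
\end{enumerate}
Then Assumption~\ref{as:rank} holds. If Assumption~\ref{as:rel} holds and $1,p_1,\dots,p_J$ are linearly independent, the population laws of $Y^0$ and $Y^1$, and hence the ATE, are identified.
\end{corollary}

For example, let $Z$ be normal, $\beta(z)=z$, and $p_c(z)=\operatorname{expit}(z+\gamma_c)$ with distinct $\gamma_c$. Let $\eps^a$ be normal within classes, with the variance sums $\sigma^2_{ac}+\sigma^2_{ac'}$, $c\le c'$, distinct. All conditions of case (a) then hold, and the analyst need not know any of these forms. Condition (a) does exclude classes whose outcome laws are translates of each other.

Assumption~\ref{as:sde} does not let treatment effects vary with $Z$. In the multiplicative model, one covariate that predicts treatment removes this restriction. The covariate may affect the outcome.

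\begin{theorem}\label{th:free}
Let $n=2$. Consider the model given by Assumptions~\ref{as:ind}--\ref{as:mult}, with Assumptions~\ref{as:exch} and \ref{as:sde} imposed on $Y^0$ only, and with $Y^1$ an arbitrary integrable variable. Suppose that $W$ is binary, $\Cov(W,A)\neq0$, and \eqref{eq:three} holds. Then $\psi$ and the law of $Y^0$ given $A=1$ are identified.
\end{theorem}

We next show that the relevance conditions cannot be dropped. Take \eqref{eq:two} with $h_0\le h_1$, and write $E(V;\mathcal E)=E\{V\mathbb I(\mathcal E)\}$. Consider the following three families of measures:
\begin{gather*}
\{E(h_0;\eps^1\in\cdot),\ E(h_1-h_0;\eps^1\in\cdot)\},\qquad
\{E(1-h_1;\eps^0\in\cdot),\ E(h_1-h_0;\eps^0\in\cdot)\},\\
\{E(g^k(1-g)^{2-k};\beta\in\cdot):k=0,1,2\}.
\end{gather*}
Call the structure \emph{regular} if, within each family, the measures have positive densities with Lipschitz logarithms and bounded ratios. In the multiplicative model the first measure is zero and is omitted. Laplace-type densities give examples.

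\begin{theorem}\label{th:nec}
Let $n=2$, with no covariate $W$. Let a regular structure satisfy Assumptions~\ref{as:ind}--\ref{as:sde}.

\textup{(1)} In the multiplicative model, if \eqref{eq:dep} fails, the identified set for $\psi$ contains an open interval.

\textup{(2)} In the two-state model, if $E(\rho^2\mid\beta)$ is an affine function of $E(\rho\mid\beta)$, the identified set for $\tau$ contains an open interval.
\end{theorem}

For regular structures, \eqref{eq:dep} is thus necessary and sufficient. So is \eqref{eq:three} in the two-state model, provided that $E(\rho\mid\beta)$ is not constant. In particular, identification from pairs is lost when $\beta$ is independent of $\rho$, that is, when shared confounding is absent.

With one or two more members, shared confounding is unnecessary and Assumption~\ref{as:sde} can be weakened.

\begin{theorem}\label{th:three}
Let Assumptions~\ref{as:ind}--\ref{as:exch} and \eqref{eq:two} hold. Suppose that $k(Y_1^1,Y_2^0)$ is integrable for a known function $k$, and that $E\{k(Y_1^1,Y_2^0)\mid Z,U_1,\dots,U_n\}=\kappa(U_1,U_2)$ for some $\kappa$. Put
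\[
\theta=E\{\omega(U_1)\omega(U_2)\kappa(U_1,U_2)\},\qquad R=A_1(1-A_2)k(Y_1,Y_2),\qquad \mu_i=E(A_1\cdots A_i).
\]
If $n=4$ and $\rho$ has at least three support points, $\theta$ is identified. If $n=3$, the model is multiplicative, and $\rho$ is not constant given $A_1=1$, then
\[
\theta=\frac{\mu_2E(R)-\mu_1E(RA_3)}{\mu_1\mu_3-\mu_2^2}.
\]
\end{theorem}

With $k(y,y')=y-y'$, it suffices that $E(Y_j^a\mid Z,U_1,\dots,U_n)=\beta(Z)+m_a(U_j)$, and then $\theta=\tau$. This is the mean stability of \citet{mqiv}, and it allows binary outcomes. With $k(y,y')=\operatorname{sign}(y-y')$, each family may apply its own strictly increasing transformation to $\eps^a(U_j)$, and $\theta$ is a Mann--Whitney effect.

\section{Closed-Form Estimators}

\subsection{Construction}

Average effects can be estimated without deconvolution or smoothing. In the multiplicative model, let $\hat\psi$ be \eqref{eq:wald} with sample covariances.

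In the general model, take $T$ as given. Setting $t=0$ in \eqref{eq:lin} expresses $L(s)$ through the single matrix $L(0)$. For a candidate value $\Lambda$ of that matrix, define
\begin{align*}
L_\Lambda(s)&=\{D(s,0)+P(s,0)\Lambda^\top\}P(s,0)^{-1},\\
\mathcal R(s,t;\Lambda)&=D(s,t)-L_\Lambda(s)P(s,t)+P(s,t)L_\Lambda(t)^\top.
\end{align*}
The residual $\mathcal R$ is affine in $\Lambda$. Fix at least $r^2-1$ points $(s_i,t_i)$, and replace $P$, $D$ and $d$ by their sample versions. Let $\hat\Lambda$ minimize $\sum_i\|\hat{\mathcal R}(s_i,t_i;\Lambda)\|_F^2$ over matrices of trace zero, and set $\hat\tau=\be_1^\top\hat\Lambda\hat d$. For the two-state mechanism, this is linear least squares with three unknowns.

\subsection{Asymptotic Theory for the Proposed Estimators}

For a binary variable $S$ and variables $V_1,V_2$, write
\[
\chi_S(V_1,V_2)=\frac{S}{E(S)}\Big[\{V_1-E(V_1\mid S=1)\}\{V_2-E(V_2\mid S=1)\}-\Cov(V_1,V_2\mid S=1)\Big].
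\]

\begin{theorem}\label{th:est}
\textup{(1)} Under Assumptions~\ref{as:ind}--\ref{as:mult}, if the denominator of \eqref{eq:wald} is nonzero, then $\hat\psi$ is asymptotically linear with influence function
\[
\frac{\chi_{A_1}(Y_1,\,Y_2-Y_1-\psi A_2)-\chi_{A_1A_2}(Y_1,\,Y_2-Y_1)}{\Cov(Y_1,A_2\mid A_1=1)}.
\]
\textup{(2)} Under the conditions of Theorem~\ref{th:main}\textup{(2)}, take $\delta>0$ such that $E(e^{4\delta|Y|})<\infty$ and $P(s,0)$ is invertible for $|s|<\delta$. For Lebesgue-almost every choice of the points in $(-\delta,\delta)^2$, $\hat\tau$ is asymptotically linear for $\tau$.

Each estimator is asymptotically normal at rate $\sqrt N$, and its plug-in delta-method variance estimator is consistent.
\end{theorem}

\section{Discussion}

A fixed-effects analysis discards the variation between families. We have shown that this variation can correct the non-shared confounding that such an analysis leaves behind, and that two members per family can be enough.

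The assumptions are substantive. Siblings must not influence each other, and the shared and non-shared factors must be independent. Identification also depends on the treatment model. In particular, Assumption~\ref{as:rank} does not cover logistic selection when both confounders are continuous, and we make no claim for that case. Precision will be poor when the relevance conditions nearly fail. We have not studied finite-sample performance, and we do not claim that the estimators are efficient. Two open questions are the efficiency bound, and whether Corollary~\ref{cor:class}(a) has an analogue for fewer than four siblings.

\begin{thebibliography}{99}\small
\bibitem[Arellano and Bonhomme(2012)]{arellano} Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.
\bibitem[Botosaru and Powell(2026)]{botosaru} Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
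\bibitem[Bound and Solon(1999)]{bound} Bound, J. and Solon, G. (1999). Double trouble: on the value of twins-based estimation of the return to schooling. \emph{Economics of Education Review} 18, 169--182.
\bibitem[Ebbes et~al.(2005)]{ebbes} Ebbes, P., Wedel, M., B\"ockenholt, U. and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. \emph{Quantitative Marketing and Economics} 3, 365--392.
\bibitem[Evdokimov(2010)]{evdokimov} Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.
\bibitem[Frisell et~al.(2012)]{frisell} Frisell, T., \"Oberg, S., Kuja-Halkola, R. and Sj\"olander, A. (2012). Sibling comparison designs: bias from non-shared confounders and measurement error. \emph{Epidemiology} 23, 713--720.
\bibitem[Ghanem et~al.(2022)]{ghanem} Ghanem, D., Sant'Anna, P. H. C. and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.
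\bibitem[Griliches(1979)]{griliches} Griliches, Z. (1979). Sibling models and data in economics: beginnings of a survey. \emph{Journal of Political Economy} 87, S37--S64.
\bibitem[Heath et~al.(1993)]{heath} Heath, A. C. et al. (1993). Testing hypotheses about direction of causation using cross-sectional family data. \emph{Behavior Genetics} 23, 29--50.
\bibitem[Hern\'an and Robins(2006)]{hernan} Hern\'an, M. A. and Robins, J. M. (2006). Instruments for causal inference: an epidemiologist's dream? \emph{Epidemiology} 17, 360--372.
\bibitem[Hu and Schennach(2008)]{hu} Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem[Imbens and Angrist(1994)]{imbens} Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
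\bibitem[Ishimaru(2026)]{ishimaru} Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\bibitem[Kitamura and Laage(2018)]{kitamura} Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\bibitem[Kotlarski(1967)]{kotlarski} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.
\bibitem[Lewbel(2012)]{lewbel} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30, 67--80.
\bibitem[Lewbel et~al.(2024)]{lsz} Lewbel, A., Schennach, S. M. and Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business \& Economic Statistics} 42, 14--25.
\bibitem[Li et~al.(2020)]{li} Li, S., Bui, M. and Hopper, J. L. (2020). Inference about causation from examination of familial confounding (ICE FALCON). \emph{International Journal of Epidemiology} 49, 1259--1269.
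\bibitem[Liu et~al.(2025)]{miv} Liu, J., Park, C., Lee, Y., Zhang, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). The multiplicative instrumental variable model. arXiv:2507.09302.
\bibitem[Liu et~al.(2026)]{mqiv} Liu, J., Park, C., Richardson, D. and Tchetgen Tchetgen, E. J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.
\bibitem[Miao et~al.(2018)]{miao} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Sj\"olander et~al.(2022)]{sjolander} Sj\"olander, A., Frisell, T. and \"Oberg, S. (2022). Sibling comparison studies. \emph{Annual Review of Statistics and Its Application} 9, 71--94.
\bibitem[Tchetgen Tchetgen et~al.(2021)]{genius} Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science} 36, 443--464.
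\bibitem[Wang and Tchetgen Tchetgen(2018)]{wang} Wang, L. and Tchetgen Tchetgen, E. J. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society B} 80, 531--550.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\noindent Write $\eps_j=\eps^{A_j}(U_j)=Y_j-\beta$. All transforms are evaluated at real arguments near zero. A finite signed measure with an exponential moment is determined by its transform on any neighborhood of zero, and we use this without further comment.

\section{A Matrix Version of Kotlarski's Lemma}

\begin{lemma}\label{lem:kot}
Let $q$ be a bounded random vector in $\mathbb R^r$ with $\Sigma=E(qq^\top)$ nonsingular, and let $\beta$ have a finite moment generating function near zero. Let $G$ be an $r\times r$ matrix function, analytic near zero, with $G(0)$ invertible. Put
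\[
M(v)=E(e^{v\beta}qq^\top),\qquad P(s,t)=G(s)M(s+t)G(t)^\top.
\]
Then $\dot GG^{-1}+cI$ solves \eqref{eq:lin} for every $c\in\mathbb R$. These are the only solutions if and only if the span of the coordinates of $q$ satisfies Assumption~\ref{as:rel}.
\end{lemma}

\begin{proof}
The operator $\partial_s-\partial_t$ annihilates $M(s+t)$, which gives the first claim. It follows that $L$ solves \eqref{eq:lin} exactly when $K=G^{-1}(L-\dot GG^{-1})G$ satisfies
\begin{equation}\label{eq:K}
K(s)M(s+t)=M(s+t)K(t)^\top.
\end{equation}
Replacing $q$ by $\Sigma^{-1/2}q$ and $K$ by $\Sigma^{-1/2}K\Sigma^{1/2}$, we may assume that $M(0)=I$.

Suppose that Assumption~\ref{as:rel} fails. Then $\mathbb R^r$ is the direct sum of two nonzero subspaces with $x^\top M(v)y=0$ for all $x$ in the first and $y$ in the second. Taking $v=0$ shows that they are orthogonal. The orthogonal projection onto the first commutes with every $M(v)$, so it is a constant solution of \eqref{eq:K} that is not scalar.

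Now let Assumption~\ref{as:rel} hold, and let $K$ solve \eqref{eq:K}. We show that $K\equiv cI$. Write $[X,X_1]=XX_1-X_1X$.

\smallskip\noindent\emph{Step 1: a symmetric matrix $X$ that commutes with all $M(v)$ is scalar.}
Otherwise, take an eigenspace of $X$ and its orthogonal complement. Both are nonzero and invariant under $M(v)$. For $x$ in the first and $y$ in the second,
\[
E\{e^{v\beta}(x^\top q)(y^\top q)\}=x^\top M(v)y=0
\]
for all $v$ near zero. Hence $E\{(x^\top q)(y^\top q)\mid\beta\}=0$, contrary to Assumption~\ref{as:rel}.

\smallskip\noindent\emph{Step 2: an algebra of solutions.}
Let $\mathcal S$ be the set of germs at zero of analytic matrix functions $H$ such that
\begin{equation}\label{eq:H}
H(s)M(s-v)=M(s-v)H(v).
\end{equation}
Putting $t=-s$ in \eqref{eq:K} gives $K(s)=K(-s)^\top$. Thus $K\in\mathcal S$, and $K(0)$ is symmetric.

The set $\mathcal S$ is closed under linear combinations and pointwise products. It is closed under differentiation, as one sees by applying $\partial_s+\partial_v$ to \eqref{eq:H}. It is also closed under $H(s)\mapsto H(-s)^\top$: transpose \eqref{eq:H}, use the symmetry of $M$, and replace $(s,v)$ by $(-v,-s)$. Therefore $\cA=\{H(0):H\in\mathcal S\}$ is a matrix algebra closed under transposition.

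Let $B=\dot M(0)$, which is symmetric. Taking $v=0$ in \eqref{eq:H} gives
\begin{equation}\label{eq:conj}
H(s)=M(s)H(0)M(s)^{-1},\qquad \dot H(0)=[B,H(0)].
\end{equation}
Since $\dot H\in\mathcal S$, we have $[B,X]\in\cA$ for every $X\in\cA$.

Suppose that $X=H(0)$ commutes with $B$. Then $\dot H(0)=0$, and the first identity in \eqref{eq:conj}, applied to $\dot H$, gives $\dot H\equiv0$. So $H\equiv X$, and $X$ commutes with all $M(v)$. By Step 1,
\begin{equation}\label{eq:schur}
\text{every symmetric element of $\cA$ that commutes with $B$ is scalar.}
\end{equation}

\smallskip\noindent\emph{Step 3: $B$ commutes with all of $\cA$.}
We use the classical fact that derivations of such an algebra are inner, and include the short argument. Let $B_0$ be the orthogonal projection of $B$ onto $\cA$ for the inner product $\langle X,X_1\rangle=\operatorname{tr}(X_1^\top X)$. Transposition is an isometry that preserves $\cA$ and fixes $B$, so $B_0$ is symmetric. For $X,X_1\in\cA$,
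\[
\langle[B-B_0,X],X_1\rangle=\langle B-B_0,\,[X_1,X^\top]\rangle=0.
\]
But $[B-B_0,X]$ itself lies in $\cA$, so it is zero. That is, $[B,X]=[B_0,X]$ for all $X\in\cA$. Taking $X=B_0$ shows that $B_0$ commutes with $B$. By \eqref{eq:schur}, $B_0$ is scalar. Hence $[B,X]=0$ for all $X\in\cA$.

Finally, $K(0)$ is a symmetric element of $\cA$, so $K(0)=cI$ by \eqref{eq:schur}. Then \eqref{eq:conj} gives $K\equiv cI$.
\end{proof}

\section{Proofs of the Identification Results}

\subsection{Proof of Lemma~\ref{lem:rel}}

(1) Suppose that a decomposition exists. Since $\beta$ determines $Z$, we have $f_1f_2=0$ almost surely for all $f_i\in\cV_i$. Write $1=f_1+f_2$ with $f_i\in\cV_i$. Then $f_1(1-f_1)=0$, so by continuity $f_1$ is identically $0$ or identically $1$ on the support. One subspace therefore contains $1$, which forces the other to be zero.

(2) Let $q$ be an orthonormal basis of $\cV$ and $S=E(qq^\top\mid\beta)$. Condition \eqref{eq:three} fails exactly when $\operatorname{tr}(XS)=0$ almost surely for some nonzero symmetric $X$. Taking expectations shows that such an $X$ has trace zero. The nonzero symmetric $2\times2$ matrices of trace zero are the matrices $xy^\top+yx^\top$ with $x,y$ nonzero and orthogonal. So \eqref{eq:three} fails exactly when $x^\top Sy=0$ almost surely for such a pair. This is the failure of Assumption~\ref{as:rel}.\qed

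\subsection{Proof of Theorem~\ref{th:mult}}

\emph{The ratio formula.} Here $p(z,u)=\rho(z)\omega(u)$, so $\psi=E\{\omega(\eps^1-\eps^0)\}$ and
\[
E(\eps_2\mid Z)=E(\eps^0)+\psi\rho .
\]
Conditioning on $A_1=1$ reweights the law of $(Z,U_1)$ in proportion to $g(Z)h(U_1)$. It leaves the conditional law of $(U_2,A_2)$, which depends only on $Z$, unchanged. Hence $U_1\indep(Z,U_2,A_2)$ given $A_1=1$. Conditioning further on $A_2=1$ leaves the law of $U_1$ unchanged and makes $Z,U_1,U_2$ mutually independent. Put $\sigma^2=\Var(\eps_1\mid A_1=1)$. Since $Y_1=\beta+\eps_1$ and $Y_2-Y_1=\eps_2-\eps_1$,
\begin{align*}
\Cov(Y_1,Y_2-Y_1\mid A_1=1)&=\psi\Cov(\beta,\rho\mid A_1=1)-\sigma^2,\\
\Cov(Y_1,Y_2-Y_1\mid A_1=A_2=1)&=-\sigma^2,\\
\Cov(Y_1,A_2\mid A_1=1)&=\Cov(\beta,\rho\mid A_1=1).
\end{align*}
This proves \eqref{eq:wald}. If the members differ, the same lines hold with $\psi$ and $\rho$ referring to member 2. Equation \eqref{eq:bias} follows by averaging $E\{A_1(1-A_2)(Y_1-Y_2)\mid Z\}=\rho(1-\rho)\psi+\rho\Cov(\omega,\eps^0)$.

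\smallskip\noindent\emph{The counterfactual law.} Moving a constant from both $\eps^0$ and $\eps^1$ to $\beta$ leaves the potential outcomes unchanged. We may therefore assume that $E(\omega\eps^1)=0$ in every structure. Define
\[
\phi_1(s)=E(\omega e^{s\eps^1}),\quad \phi_*(s)=E(\omega e^{s\eps^0}),\quad \phi_0(s)=E(e^{s\eps^0}),\quad M_i(s)=E(\rho^ie^{s\beta}).
\]
Then
\[
E(A_1A_2e^{sY_1+tY_2})=\phi_1(s)\phi_1(t)M_2(s+t),\qquad E(A_1e^{sY_1})=\phi_1(s)M_1(s).
\]
Apply $\partial_s-\partial_t$ to the logarithm of the first identity and set $t=0$. The result is $\dot\phi_1(s)/\phi_1(s)$. As $\phi_1(0)=1$, this identifies $\phi_1$, and then $M_1$ and $M_2$. Next,
\[
E\{A_1(1-A_2)e^{(v-t)Y_1+tY_2}\}/\phi_1(v-t)=M_1(v)\phi_0(t)-M_2(v)\phi_*(t).
\]
The ratio $M_2(v)/M_1(v)$ equals $E(A_2e^{vY_1}\mid A_1=1)/E(e^{vY_1}\mid A_1=1)$. By \eqref{eq:dep}, it is not constant on any neighborhood of zero. Two values of $v$ therefore give a nonsingular linear system for $\phi_0(t)$ and $\phi_*(t)$. This identifies $E(Ae^{tY^0})=M_1(t)\phi_*(t)$, and hence the law of $Y^0$ given $A=1$ and $\psi$.\qed

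\subsection{Proof of Theorem~\ref{th:main}}

The two halves are independent and identically distributed given $Z$. For features $T_1,T_2$ we therefore have $E(T_1T_2')=E\{E(T_1\mid Z)E(T_2\mid Z)\}$. It follows that $q=E(T\mid Z)$ is a basis of $\cV$ in every structure of the model with the given observed law. Its first two coordinates are $1$ and $\rho$, and $d=\Cov(q,\rho)/\Var(\rho)$.

Let $\mathbf A$ and $\mathbf U$ denote the treatments and individual factors of the first half. By Assumption~\ref{as:rank}, for every $(\mathbf a,\mathbf u)$ and almost every $z$,
\[
\pi(\mathbf a\mid z,\mathbf u):=\prod_{j\le m}p(z,u_j)^{a_j}\{1-p(z,u_j)\}^{1-a_j}=\xi(\mathbf a,\mathbf u)^\top q(z).
\]
The coefficient $\xi(\mathbf a,\mathbf u)=E(qq^\top)^{-1}E\{q\,\pi(\mathbf a\mid Z,\mathbf u)\}$ is bounded and measurable. By Assumption~\ref{as:sde}, $T$ is a function $T(\mathbf A,\mathbf U)$. Since $\mathbf U\indep Z$,
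\[
E(Te^{s\eps_1}\mid Z)=G(s)q,\qquad
G(s)=\sum_{\mathbf a}E\big\{T(\mathbf a,\mathbf U)\,e^{s\eps^{a_1}(U_1)}\,\xi(\mathbf a,\mathbf U)^\top\big\}.
\]
The function $G$ is analytic near zero, and $G(0)q=q$ gives $G(0)=I$. Conditional independence of the halves yields $P(s,t)=G(s)M(s+t)G(t)^\top$ with $M(v)=E(e^{v\beta}qq^\top)$. Part (1) now follows from Lemma~\ref{lem:kot}.

For part (2), the first two rows of $G$ satisfy
\begin{equation}\label{eq:rows}
\begin{aligned}
\be_2^\top G(s)q&=E\{p(Z,U)e^{s\eps^1}\mid Z\},\\
(\be_1-\be_2)^\top G(s)q&=E[\{1-p(Z,U)\}e^{s\eps^0}\mid Z].
\end{aligned}
\end{equation}
Take covariances with $\rho$ and divide by $\Var(\rho)$ to get
\[
E(\omega e^{s\eps^1})=\be_2^\top G(s)d,\qquad E(\omega e^{s\eps^0})=(\be_2-\be_1)^\top G(s)d.
\]
Subtracting and differentiating at zero gives $\tau=\be_1^\top\dot G(0)d$. Multiplying by $E(e^{s\beta})=\be_1^\top G(s)^{-1}P(s,0)\be_1$ gives the transforms of $F_1$ and $F_0$. Thus every structure in the model satisfies \eqref{eq:id} with its own solution $L=\dot GG^{-1}$.

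If the true structure satisfies Assumption~\ref{as:rel}, any two solutions differ by some $cI$. Adding $cI$ to $L$ multiplies $\Gamma(s)$ by $e^{cs}$ and $b(s)$ by $e^{-cs}$. Also $\be_1^\top d=0$. The right sides of \eqref{eq:id} are therefore the same for all solutions.\qed

\subsection{Proofs of Corollaries~\ref{cor:two} and \ref{cor:class}}

Under \eqref{eq:two}, each $p(\cdot,u)$ and each element of $\cV$ is affine in $g$. Since $\Var(\rho)>0$, $\cV=\operatorname{span}\{1,\rho\}=\operatorname{span}\{1,g\}$. So Assumption~\ref{as:rank} holds, and Corollary~\ref{cor:two} follows from Lemma~\ref{lem:rel}(2) and Theorem~\ref{th:main}.

For Corollary~\ref{cor:class}, let $\pi_c=\Pr(C=c)$. The space $\cV$ lies in the span of the products of at most $m$ of the $p_c$, so it is finite-dimensional. In case (a), let $\nu_{cc'}$ be the law of $\eps^1(U_2)-\eps^1(U_1)$ given that the classes are $c$ and $c'$. For bounded $f$,
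\[
E\{A_1A_2f(Y_2-Y_1)\mid Z\}=\sum_{c,c'}\pi_c\pi_{c'}\,p_cp_{c'}\int f\,d\nu_{cc'}.
\]
The measures $\nu_{cc'}+\nu_{c'c}$, $c\le c'$, are linearly independent. So $f$ can be chosen to isolate any one product, and $p_cp_{c'}\in\cV$. Untreated pairs likewise give $(1-p_c)(1-p_{c'})\in\cV$. Then $2p_c=1+p_c^2-(1-p_c)^2\in\cV$. In case (b), $E\{A_1f(W_1)\mid Z\}=\sum_c\pi_cp_cE\{f(W)\mid C=c\}$, and $f$ can isolate any $p_c$. Assumption~\ref{as:rank} holds in both cases.

By Lemma~\ref{lem:kot}, $G$ and $M$ are identified up to factors $e^{\eta s}$ and $e^{-\eta s}$, with a common $\eta\in\mathbb R$. Equation \eqref{eq:rows} reads
\[
\be_2^\top G(s)q=\sum_c\pi_c\varphi_{1c}(s)p_c,\qquad
(\be_1-\be_2)^\top G(s)q=\sum_c\pi_c\varphi_{0c}(s)(1-p_c).
\]
A vector $x\in\mathbb R^r$ defines a linear functional on $\cV$ by $\ell(y^\top q)=y^\top x$. Consider the conditions
\[
\be_1^\top x=1,\qquad (\be_1-\be_2)^\top G(s)x=0\ \text{ for all $s$ near zero}.
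\]
They do not depend on $\eta$. Since the $\varphi_{0c}$ are linearly independent, in every structure of the model they are equivalent to $\ell(1)=\ell(p_1)=\dots=\ell(p_J)=1$. Such an $x$ exists because $1,p_1,\dots,p_J$ are linearly independent in the true structure. For this $x$, every structure has
\[
M_{11}(s)\,\be_1^\top G(s)x=E(e^{s\beta})\sum_c\pi_c\varphi_{1c}(s)=E(e^{sY^1}),
\]
and the left side does not depend on $\eta$. For $Y^0$, impose instead $\be_1^\top x=1$ and $\be_2^\top G(s)x=0$. Then $\ell(p_c)=0$ for all $c$, and the same expression equals $E(e^{sY^0})$.\qed

\subsection{Proof of Theorem~\ref{th:free}}

Define $P$ using $T=(1-A_1)(1,W_1)^\top$, so that only untreated outcomes enter. With $q=(1,\rho)^\top$, we have $E(Te^{sY_1}\mid Z)=e^{s\beta}G(s)q$, where
\[
G(s)=\begin{pmatrix}E(e^{s\eps^0})&-E(\omega e^{s\eps^0})\\ E(We^{s\eps^0})&-E(\omega We^{s\eps^0})\end{pmatrix},
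\qquad
G(0)=\begin{pmatrix}1&-1\\E(W)&-E(W\mid A=1)\end{pmatrix}.
\]
The matrix $G(0)$ is observed, and it is invertible because $\Cov(W,A)\ne0$. By Lemmas~\ref{lem:rel}(2) and \ref{lem:kot}, $\dot GG^{-1}$ is identified up to $cI$. Hence $G(s)$ is identified up to a factor $e^{cs}$, and $M(s)=G(s)^{-1}P(s,0)G(0)^{-\top}$ up to the reciprocal factor. This identifies
\[
E(Ae^{sY^0})=E(\rho e^{s\beta})E(\omega e^{s\eps^0})=-M_{12}(s)G_{12}(s).
\]
The law of $Y^1$ given $A=1$ is observed.\qed

\subsection{Proof of Theorem~\ref{th:nec}}

\emph{Reduction to two components.} In both cases there are real numbers $\lambda_1<\lambda_2$ with
\begin{equation}\label{eq:roots}
E\{(g-\lambda_1)(g-\lambda_2)\mid\beta\}=0.
\end{equation}
In case (1), the ratio $M_2/M_1$ in the proof of Theorem~\ref{th:mult} is constant, which gives \eqref{eq:roots} with $\lambda_1=0$. In case (2), some monic quadratic in $g$ has conditional mean zero. Since $g$ is not constant, this quadratic has two distinct real roots.

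Let $\ell_1(x)=(\lambda_2-x)/(\lambda_2-\lambda_1)$ and $\ell_2=1-\ell_1$. Let $\nu_k$ be the density of $E\{\ell_k(g)^2;\beta\in\cdot\}$, and put $w(x)=(1-x,x)^\top$. We have $w(g)=\sum_k\ell_k(g)w(\lambda_k)$, and the cross terms vanish by \eqref{eq:roots}. So the matrix measure $E\{w(g)w(g)^\top;\beta\in\cdot\}$ has density
\[
\Omega(b)=\sum_{k=1}^2\nu_k(b)\,w(\lambda_k)w(\lambda_k)^\top.
\]

Denote the densities in the first two families defining regularity by $f_A,f_{C1}$ and $f_N,f_{C0}$. They belong to always-takers, treated compliers, never-takers and untreated compliers. For real $x$, put
\[
Q_x(1,\cdot)=f_A+xf_{C1},\qquad Q_x(0,\cdot)=f_N+(1-x)f_{C0}.
\]
Each $Q_x$ has total mass one, and $Q_{g(Z)}$ is the density of $(A_j,\eps_j)$ given $Z$. Because $Q_x$ is affine in $x$, the observed density of a pair is
\begin{equation}\label{eq:mix}
\sum_{k=1}^2\int\nu_k(b)\,Q_{\lambda_k}(a_1,y_1-b)\,Q_{\lambda_k}(a_2,y_2-b)\,db.
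\end{equation}

\smallskip\noindent\emph{Shifting one component.} For small $\eta$, define $\tilde\Omega$ by replacing $\nu_1(b)$ with $\nu_1(b+\eta)$, and put
\[
\tilde Q_x(a,y)=Q_x(a,y)+\ell_1(x)\{Q_{\lambda_1}(a,y-\eta)-Q_{\lambda_1}(a,y)\}.
\]
This translates $Q_{\lambda_1}$ by $\eta$ and fixes $Q_{\lambda_2}$. A change of variables shows that \eqref{eq:mix} is unchanged. We check that $(\tilde Q,\tilde\Omega)$ comes from a structure in the model.

Let $f$ be a fixed linear combination of the densities in one family. By regularity, for $|\eta|\le1$ the difference $|f(\cdot\pm\eta)-f|$ is at most a constant times $|\eta|$ times any density in that family. For small $\eta$, therefore, the entries of $\tilde\Omega$ are positive, and the functions
\[
\tilde f_A=\tilde Q_0(1,\cdot),\quad \tilde f_{C1}=(\tilde Q_1-\tilde Q_0)(1,\cdot),\quad
\tilde f_N=\tilde Q_1(0,\cdot),\quad \tilde f_{C0}=(\tilde Q_0-\tilde Q_1)(0,\cdot)
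\]
are nonnegative. These functions have the same integrals as before, and all exponential moments near zero remain finite. Let $U$ consist of a compliance type and errors drawn from these densities, with the unused errors of always-takers and never-takers set to zero. This realizes $\tilde Q$. In case (1), $\lambda_1=0$ and $Q_0(1,\cdot)=0$, so $\tilde f_A=0$ and the new structure is multiplicative.

To realize $\tilde\Omega$, give $\beta$ the density $\tilde f(b)=\nu_1(b+\eta)+\nu_2(b)$. This is the sum of the entries of $\tilde\Omega(b)$, and it integrates to one. Put $m_1=(\tilde\Omega_{12}+\tilde\Omega_{22})/\tilde f$ and $m_2=\tilde\Omega_{22}/\tilde f$. As $\tilde\Omega$ is positive semidefinite with positive entries, $0<m_1^2\le m_2\le m_1$. Given $\beta$, let $g$ equal $m_2/m_1$ with probability $m_1^2/m_2$, and zero otherwise. Its conditional moments are $m_1$ and $m_2$, so $Z=(\beta,g)$ realizes $\tilde\Omega$.

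Finally, $\tau=\pi_C^{-1}\sum_a\int y\,(Q_1-Q_0)(a,y)\,dy$, where $\pi_C=\int f_{C1}$. Hence
\[
\tilde\tau=\tau-\frac{\eta}{\pi_C(\lambda_2-\lambda_1)}.
\]
As $\eta$ varies, this covers an open interval. In case (1), $\psi=\tau$ in both structures.\qed

\subsection{Proof of Theorem~\ref{th:three}}

Under \eqref{eq:two}, $p(z,u)=\alpha(u)+\omega(u)\rho(z)$ for a bounded function $\alpha$, which is zero in the multiplicative model. By Assumptions~\ref{as:ind}--\ref{as:exch},
\[
E(R\mid Z)=E[\kappa(U_1,U_2)p(Z,U_1)\{1-p(Z,U_2)\}\mid Z]=\gamma_0+\gamma_1\rho-\theta\rho^2
\]
for constants $\gamma_0,\gamma_1$, with $\gamma_0=0$ if $\alpha=0$. Multiplying $R$ by the treatment of a further member multiplies this conditional mean by $\rho$. Since $\mu_i=E(\rho^i)$, with $\mu_0=1$,
\[
E\Big(R\prod_{j=3}^{i+2}A_j\Big)=\gamma_0\mu_i+\gamma_1\mu_{i+1}-\theta\mu_{i+2},\qquad i=0,\dots,n-2.
\]
For $n=4$, the coefficient matrix of $(\gamma_0,\gamma_1,-\theta)$ is the Gram matrix of $1,\rho,\rho^2$. It is nonsingular when $\rho$ has at least three support points. For $n=3$ and $\gamma_0=0$, eliminating $\gamma_1$ gives the stated formula. Its denominator equals $\mu_1^2\Var(\rho\mid A_1=1)>0$.\qed

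\section{Proof of Asymptotic Normality}

\subsection{Proof of Theorem~\ref{th:est}}

(1) The sample covariance within $\{S=1\}$ has influence function $\chi_S$, and the required fourth moments are finite. The delta method for a ratio, together with bilinearity of $\chi_S$, gives the stated expression.

(2) Let $L=\dot GG^{-1}$. The residual $\mathcal R(\cdot,\cdot\,;\Lambda)$ is analytic on $(-\delta,\delta)^2$. It therefore vanishes identically exactly when $L_\Lambda$ solves \eqref{eq:lin}. Near zero,
\[
L_\Lambda(s)-L(s)=P(s,0)\{\Lambda-L(0)\}^\top P(s,0)^{-1}.
\]
By Theorem~\ref{th:main}, the residual vanishes identically exactly when $\Lambda\in L(0)+\mathbb RI$.

Impose the equations $\mathcal R(s_i,t_i;\Lambda)=0$ one point at a time. The solution set is always an affine space containing this line. If it contains a matrix off the line, the residual of that matrix is a nonzero analytic function, which is nonzero almost everywhere. The next point then lowers the dimension, for almost every choice. The initial dimension is $r^2$. By Fubini's theorem, for almost every choice of $r^2-1$ or more points only the line remains.

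The population least-squares problem on matrices of trace zero thus has full column rank. Its solution lies on the line, and so gives $\be_1^\top\Lambda d=\tau$. Consequently $\hat\tau$ is a function of finitely many sample means that is smooth near their expectations and equals $\tau$ there. The averaged variables have finite variance, by the Cauchy--Schwarz inequality, because $E(e^{4\delta|Y|})<\infty$ and $|s_i|,|t_i|<\delta$. The central limit theorem and the delta method give asymptotic linearity and normality.

In both parts, consistency of the variance estimator follows from the law of large numbers and continuity of the gradient.\qed

\end{document}
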